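# A Short Analysis of the Full Nesterov-Todd Step Infeasible Interior-Point Method for Second-Order Cone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zangiabadi, Gu and Roos analyzed an infeasible interior-point method with full Nesterov-Todd steps for optimization over a product of $N$ second-order cones. Assuming an optimal pair with zero duality gap that is bounded by the starting point, they showed that $36N\log(M/\varepsilon)$ inner iterations give an $\varepsilon$-solution, where $M$ measures the initial gap and residuals. We give a short proof of this theorem for the same algorithm, parameters and assumption. It rests on two estimates, obtained from orthogonality and the Cauchy-Schwarz inequality. They show that the centering loop of the algorithm is never entered, so that the bound improves to $\lceil 9N\log(M/\varepsilon)\rceil$.

## 1 Introduction

In second-order cone optimization (SOCO) one considers the pair of problems

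$$(P)\quad \min\{c^Tx : Ax=b,\ x\in\mathcal K\},\qquad\qquad (D)\quad \max\{b^Ty : A^Ty+s=c,\ s\in\mathcal K\}.$$

Here $A\in\mathbf R^{m\times n}$ has rank $m$, and $\mathcal K\subseteq\mathbf R^n$ is a product of $N$ cones of the form $\{(x_1;\bar x): x_1\ge\|\bar x\|\}$, each of dimension at least 2.

An infeasible interior-point method (IIPM) starts inside $\mathcal K$ and reduces the duality gap and the violation of the linear equations together. For linear optimization (LO), such methods were analyzed by Kojima, Megiddo and Mizuno [7] and by Mizuno [9]. Roos [12] designed one that takes only full Newton steps. Zangiabadi, Gu and Roos [15] carried it over to SOCO, using the Nesterov-Todd (NT) direction [10, 11]. Each main iteration of their method consists of a feasibility step followed by a loop of centering steps. Their main result [15, Theorem 4.11] is the bound quoted in the abstract.

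The method was extended to symmetric cones in [2]. Further analyses and variants, which keep the centering steps, appear in [3, 5, 8]. The work closest to ours is that of Roos [13], who removed the centering steps for LO by means of an additional lemma on the proximity after a step. Kheirfam [4] extended this to symmetric cones. We rely on [6] for an account of these two papers.

Our aim is a simpler proof of the theorem of [15], with no change to the algorithm. The proof differs from the earlier ones in three places.

- Positivity after a step follows from the arithmetic-geometric mean inequality. The usual continuity argument in the step length is not needed.
- The proximity after a step is estimated by solving one linear equation and applying the Cauchy-Schwarz inequality (Lemma 3.1). This replaces the similarity lemmas, the eigenvalue comparison between $P(x)^{1/2}s$ and $x\circ s$, and the convexity lemmas used in [15].
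- The size of the step is read off from one pair of orthogonal vectors (Lemma 4.1). This replaces the chain of bounds on the auxiliary quantities $\omega$ and $q$ in [13, 15], and those on $\mathbf{tr}(w^2+w^{-2})$ and $\mathbf{tr}(x+s)$ in [15].

The main theorem needs neither the existence of central paths nor quadratic convergence. We take from the literature only textbook properties of the cone and of the NT-scaling, stated in Section 2.

Several ingredients are borrowed. Working with the sum and the difference of the scaled directions is standard [14]. The expression in Lemma 2.1 is essentially the gradient proximity measure of [11]. Comparing an iterate with a convex combination of the starting point and an optimal solution goes back to [7, 9]. The quotient $(\|v\|_F^2+2N)/\lambda_{\min}(v)$ in Lemma 4.1 is the analogue of the one that bounds $q$ in [13].

Section 2 collects the preliminaries. Section 3 treats one full NT-step, and Section 4 proves the iteration bound. Section 5 has some closing remarks.

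We write $\mathcal K_+$ for the interior of $\mathcal K$, and $x\preceq_{\mathcal K}s$ for $s-x\in\mathcal K$. The Euclidean norm is $\|\cdot\|$, the identity matrix is $E$, and $\log$ is the natural logarithm.

## 2 Preliminaries

### 2.1 Algebraic properties of second-order cones

For a single cone, put $x\circ s=(x^Ts;\ x_1\bar s+s_1\bar x)$. This product is commutative, with identity $e=(1;0)$. Choose a unit vector $a$ with $\bar x=\|\bar x\|a$. Then $x=\lambda_1c_1+\lambda_2c_2$, where $\lambda_{1,2}=x_1\pm\|\bar x\|$ are the *eigenvalues* of $x$ and $c_{1,2}=\frac12(1;\pm a)$. Since $c_i\circ c_i=c_i$, $c_1\circ c_2=0$ and $c_1+c_2=e$, powers of $x$ and their linear combinations are computed by operating on the eigenvalues. In particular $x\circ x^{-1}=e$ when the eigenvalues are nonzero.

For $N$ cones all this is done blockwise, and $x$ has $2N$ eigenvalues $\lambda_i$. They are nonnegative exactly when $x\in\mathcal K$, and positive exactly when $x\in\mathcal K_+$. We put

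$$\langle x,s\rangle=2x^Ts,\qquad \mathbf{tr}(x)=\langle e,x\rangle=\sum_i\lambda_i,\qquad \|x\|_F^2=\langle x,x\rangle=\sum_i\lambda_i^2 .$$

Every square lies in $\mathcal K$, and $\langle x,s\rangle\ge0$ for $x,s\in\mathcal K$.

The matrix $L(x)$ of the map $z\mapsto x\circ z$ is block diagonal, with blocks $x_1E+\begin{bmatrix}0&\bar x^T\\ \bar x&0\end{bmatrix}$. So it is symmetric, and its extreme eigenvalues are $\lambda_{\min}(x)$ and $\lambda_{\max}(x)$. It follows that $L(x)$ is nonsingular for $x\in\mathcal K_+$, and that for all $x,s,z$,

$$\langle x\circ z,s\rangle=\langle z,x\circ s\rangle, \tag{1}$$

$$\lambda_{\min}(x)\|z\|_F\le\|x\circ z\|_F\le\|x\|_F\|z\|_F, \tag{2}$$

$$\lambda_{\min}(x+z)\ge\lambda_{\min}(x)-\|z\|_F. \tag{3}$$

Since $x-\lambda_{\min}(x)e\in\mathcal K$, we also have

$$\lambda_{\min}(x)\|z\|_F\le\lambda_{\min}(x)\,\mathbf{tr}(z)\le\langle x,z\rangle,\qquad x,z\in\mathcal K. \tag{4}$$

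### 2.2 Rescaling the cone

Let $P(w)=2L(w)^2-L(w^2)$. For $x,s\in\mathcal K_+$ there is a unique $w\in\mathcal K_+$ with $P(w)s=x$, called the scaling point [10]. The matrix $W=P(w)^{1/2}=P(w^{1/2})$ is symmetric and positive definite. It maps $\mathcal K$ onto $\mathcal K$ and $\mathcal K_+$ onto $\mathcal K_+$, and

$$(Wz)^{-1}=W^{-1}z^{-1},\qquad (W^{-1}z)^{-1}=Wz^{-1},\qquad z\in\mathcal K_+ ; \tag{5}$$

see [1, Sections II.3 and III.2].

### 2.3 Proximity measure

For $\mu>0$ define, as in [15],

$$v=\frac{W^{-1}x}{\sqrt\mu}=\frac{Ws}{\sqrt\mu}\in\mathcal K_+,\qquad \delta(x,s;\mu)=\tfrac12\|v^{-1}-v\|_F .$$

The measure $\delta$ can be written without the scaling point.

**Lemma 2.1** *For $x,s\in\mathcal K_+$ and $\mu>0$,*
$$4\mu\,\delta(x,s;\mu)^2=\langle x-\mu s^{-1},\ s-\mu x^{-1}\rangle .$$

**Proof:** By (5), $x-\mu s^{-1}=\sqrt\mu\,W(v-v^{-1})$ and $s-\mu x^{-1}=\sqrt\mu\,W^{-1}(v-v^{-1})$. Take the inner product and use the symmetry of $W$. $\square$

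## 3 Analysis of a full NT-step

Consider a triple $(x,y,s)$ with $x,s\in\mathcal K_+$ and with residuals $r_b=b-Ax$ and $r_c=c-A^Ty-s$. For $\mu>0$ and $0\le\theta<1$, the NT-direction is defined by

$$\begin{aligned}A\Delta x&=\theta r_b,\\ A^T\Delta y+\Delta s&=\theta r_c,\\ W^{-1}x\circ W\Delta s+Ws\circ W^{-1}\Delta x&=(1-\theta)\mu e-W^{-1}x\circ Ws .\end{aligned} \tag{6}$$

Put $d_x=W^{-1}\Delta x/\sqrt\mu$ and $d_s=W\Delta s/\sqrt\mu$. The last equation reads $v\circ(d_x+d_s)=(1-\theta)e-v^2$. As $L(v)$ is nonsingular, it is equivalent to

$$d_x+d_s=(1-\theta)v^{-1}-v. \tag{7}$$

Eliminating $\Delta x$ and $\Delta s$ leaves a system for $\Delta y$ with the positive definite matrix $AW^2A^T$. Hence (6) has exactly one solution.

The full step leads to $(x_+,y_+,s_+)=(x+\Delta x,\ y+\Delta y,\ s+\Delta s)$ and multiplies both residuals by $1-\theta$. It is called a *feasibility step* if $\theta>0$ and a *centering step* if $\theta=0$. We describe its effect in terms of

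$$g=\tfrac12(d_x+d_s),\qquad h=\tfrac12(d_x-d_s).$$

**Lemma 3.1** *Let $\sigma=1-\theta$. If $\|h\|_F^2<\sigma$, then $x_+,s_+\in\mathcal K_+$ and*
$$4\,\delta(x_+,s_+;\sigma\mu)^2\le\frac{\|g\|_F^4+\|h\|_F^4}{\sigma\,(\sigma-\|h\|_F^2)} .$$

**Proof:** Let $u=v+g$, $\tilde x=u+h$ and $\tilde s=u-h$, so that $x_+=\sqrt\mu\,W\tilde x$ and $s_+=\sqrt\mu\,W^{-1}\tilde s$. By (7), $u=\frac12(v+\sigma v^{-1})$. Its eigenvalues have the form $\frac12(t+\sigma/t)$ with $t>0$, so
$$\lambda_{\min}(u)\ge\sqrt\sigma>\|h\|_F .$$
By (3), $\tilde x,\tilde s\in\mathcal K_+$, and hence $x_+,s_+\in\mathcal K_+$.

Since $u^2-g^2=(u-g)\circ(u+g)=v\circ\sigma v^{-1}=\sigma e$, we have
$$f:=\tilde x\circ\tilde s-\sigma e=g^2-h^2 .$$
From $\langle g^2,h^2\rangle\ge0$ and (2) we get $\|f\|_F^2\le\|g\|_F^4+\|h\|_F^4$.

Lemma 2.1, applied to the new point, and (5) give
$$\Phi:=4\sigma\,\delta(x_+,s_+;\sigma\mu)^2=\langle\tilde x-\sigma\tilde s^{-1},\ \tilde s-\sigma\tilde x^{-1}\rangle .$$
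Let $z$ solve $\tilde s\circ z=\tilde s-\sigma\tilde x^{-1}$. Then $f$ equals both $\tilde s\circ(\tilde x-\sigma\tilde s^{-1})$ and $\tilde x\circ(\tilde s\circ z)$. Using (1) twice and then (2), we obtain
$$\Phi=\langle f,z\rangle=\langle\tilde s\circ z,\ \tilde x\circ z\rangle=\|u\circ z\|_F^2-\|h\circ z\|_F^2\ge(\sigma-\|h\|_F^2)\,\|z\|_F^2 .$$
The Cauchy-Schwarz inequality now yields
$$\Phi^2\le\|f\|_F^2\|z\|_F^2\le\frac{\|f\|_F^2\,\Phi}{\sigma-\|h\|_F^2}.$$
So $\Phi\le\|f\|_F^2/(\sigma-\|h\|_F^2)$, and the lemma follows. $\square$

**Remark 3.2** (not used below). Lemma 3.1 also covers the feasible method of [15]. In a centering step $d_x\perp d_s$, so $\|h\|_F=\|g\|_F=\delta:=\delta(x,s;\mu)$. For $\delta<1$ the lemma gives the quadratic convergence estimate $\delta_+\le\delta^2/\sqrt{2(1-\delta^2)}$, where $\delta_+=\delta(x_+,s_+;\mu)$. Moreover $\mathbf{tr}(f)=0$, so $x_+^Ts_+=N\mu$, and the new $v$ has $\|v\|_F^2=2N$ and $\|v^{-1}\|_F^2=2N+4\delta_+^2$.

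If $\delta\le1/\sqrt2$, then $\delta_+\le\frac12$. With $\gamma=1-1/(2\sqrt N)$ it follows that
$$4\delta(x_+,s_+;\gamma\mu)^2=\frac{\|v\|_F^2}{\gamma}+\gamma\|v^{-1}\|_F^2-4N=\frac1{2\gamma}+4\gamma\delta_+^2\le2 .$$
So from a strictly feasible start with $\delta\le1/\sqrt2$ and $N\mu^0>\varepsilon$, centering steps can alternate with updates $\mu:=\gamma\mu$, and $N\mu<\varepsilon$ holds after $\lceil2\sqrt N\log(N\mu^0/\varepsilon)\rceil$ iterations. This is [15, Theorem 3.9].

## 4 The infeasible full NT-step algorithm

### 4.1 The algorithm

The method of [15] is shown in Figure 1. Each feasibility step and each centering step counts as one *inner iteration*. An *$\varepsilon$-solution* is a triple with $x,s\in\mathcal K$ and $\max\{x^Ts,\|r_b\|,\|r_c\|\}\le\varepsilon$.

```
Input: ε > 0,  ζ > 0,  θ = 1/(9N),  τ = 1/16.

x := ζe;  y := 0;  s := ζe;  μ := ζ²;  ν := 1;
while max{ xᵀs, ‖r_b‖, ‖r_c‖ } ≥ ε do
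    take a full feasibility step, given by (6);
    μ := (1−θ)μ;  ν := (1−θ)ν;
    while δ(x,s;μ) ≥ τ do
        take a full centering step;
    end
end
```

*Figure 1: The infeasible algorithm.*

The initial residuals are $r_b^0=b-\zeta Ae$ and $r_c^0=c-\zeta e$. At the start of every main iteration we have

$$r_b=\nu r_b^0,\qquad r_c=\nu r_c^0,\qquad \mu=\nu\zeta^2,\qquad 0<\nu\le1. \tag{8}$$

Thus (6) is exactly the system that defines the feasibility step in [15]. The hypothesis of [15] is that there are optimal solutions $x^*$ of $(P)$ and $(y^*,s^*)$ of $(D)$ with zero duality gap that are bounded by the starting point:

$$\langle x^*,s^*\rangle=0,\qquad x^*+s^*\preceq_{\mathcal K}\zeta e. \tag{9}$$

### 4.2 Upper bound for $\|h\|_F$

**Lemma 4.1** *Assume (9), and let $(x,y,s)$ satisfy (8) with $x,s\in\mathcal K_+$. Then*
$$\|h\|_F\le\delta(x,s;\mu)+\frac\theta2\cdot\frac{\|v\|_F^2+2N}{\lambda_{\min}(v)} .$$

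**Proof:** By (9), the four vectors
$$p_1=\frac{W^{-1}x^*}{\sqrt\mu},\quad p_2=\frac{\nu W^{-1}(\zeta e-x^*)}{\sqrt\mu},\quad q_1=\frac{Ws^*}{\sqrt\mu},\quad q_2=\frac{\nu W(\zeta e-s^*)}{\sqrt\mu}$$
lie in $\mathcal K$. Let $\Sigma$ be the sum of their $F$-norms. Let $\mathcal S$ be the null space of $AW$, so that $\mathcal S^\perp$ is the range of $WA^T$.

By (6) and (8), the matrix $\sqrt\mu AW$ maps $p_1,\ p_2,\ v,\ d_x$ to $b,\ -r_b,\ b-r_b,\ \theta r_b$, respectively. Likewise, modulo the range of $A^T$, the matrix $\sqrt\mu\,W^{-1}$ maps $q_1,\ q_2,\ v,\ d_s$ to $c,\ -r_c,\ c-r_c,\ \theta r_c$. Therefore

$$v-p_1-p_2,\ \ d_x+\theta p_2\in\mathcal S,\qquad\qquad v-q_1-q_2,\ \ d_s+\theta q_2\in\mathcal S^\perp. \tag{10}$$

We first bound $\Sigma$. By (9),
$$\begin{aligned}\mu\langle p_1+p_2,\ q_1+q_2\rangle&=\langle\nu\zeta e+(1-\nu)x^*,\ \nu\zeta e+(1-\nu)s^*\rangle\\&=2N\nu^2\zeta^2+\nu(1-\nu)\zeta\,\mathbf{tr}(x^*+s^*)\le2N\nu\zeta^2=2N\mu .\end{aligned}$$
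Using (4) and the orthogonality of $v-p_1-p_2$ and $v-q_1-q_2$, we get

$$\lambda_{\min}(v)\,\Sigma\le\langle v,\ p_1+p_2+q_1+q_2\rangle=\|v\|_F^2+\langle p_1+p_2,\ q_1+q_2\rangle\le\|v\|_F^2+2N. \tag{11}$$

Next, combining the vectors in (10) with weights $\theta$ and $2$ gives
$$\xi:=2d_x+\theta(v-p_1+p_2)\in\mathcal S,\qquad \eta:=2d_s+\theta(v-q_1+q_2)\in\mathcal S^\perp .$$
By the definition of $h$ and by (7),
$$\begin{aligned}\xi-\eta&=4h+\theta(p_2-p_1-q_2+q_1),\\ \xi+\eta&=2(1-\theta)(v^{-1}-v)+\theta(p_2-p_1+q_2-q_1).\end{aligned}$$
Since $\xi\perp\eta$, these two vectors have the same norm. Hence
$$4\|h\|_F-\theta\Sigma\le\|\xi-\eta\|_F=\|\xi+\eta\|_F\le4\delta(x,s;\mu)+\theta\Sigma .$$
Substituting (11) completes the proof. $\square$

### 4.3 Proximity after the feasibility step

**Lemma 4.2** *Under the assumptions of Lemma 4.1, let $\theta=1/(9N)$ and $\delta(x,s;\mu)\le1/16$. Then $x^Ts\le2N\mu$. Moreover, $x_+,s_+\in\mathcal K_+$ and $\delta(x_+,s_+;(1-\theta)\mu)<1/16$.*

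**Proof:** Let $\rho=16/15$. Each eigenvalue $t$ of $v$ satisfies $|t-1/t|\le\frac18<\rho-1/\rho$, and so lies between $1/\rho$ and $\rho$. Thus $\|v\|_F^2\le2N\rho^2$ and $x^Ts=\frac12\mu\|v\|_F^2\le2N\mu$.

Lemma 4.1 gives
$$\|h\|_F\le\frac1{16}+\frac{\rho(\rho^2+1)}9<0.316,\qquad\text{so}\quad\|h\|_F^2<\frac1{10}.$$
By (7), $2g=(1-\theta)(v^{-1}-v)-\theta v$, whence
$$\|g\|_F\le\frac1{16}+\frac{\rho\sqrt{2N}}{18N}<0.15,\qquad\text{so}\quad\|g\|_F^2<\frac1{40}.$$
Since $\sigma=1-\theta\ge\frac89$, Lemma 3.1 applies, and $\sigma(\sigma-\|h\|_F^2)>\frac89\cdot\frac{71}{90}>\frac7{10}$. We conclude that $x_+,s_+\in\mathcal K_+$ and
$$4\,\delta(x_+,s_+;\sigma\mu)^2<\frac{10}7\left(\frac1{1600}+\frac1{100}\right)=\frac{17}{1120}<\frac1{64}. \qquad\square$$

### 4.4 Iteration bound

**Theorem 4.3** *Suppose that $(P)$ and $(D)$ have optimal solutions satisfying (9). Let $M=\max\{2N\zeta^2,\|r_b^0\|,\|r_c^0\|\}$ and $0<\varepsilon<M$. Then the algorithm in Figure 1 keeps $x$ and $s$ in $\mathcal K_+$, takes no centering step, and stops with an $\varepsilon$-solution after at most*
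$$\left\lceil 9N\log\frac M\varepsilon\right\rceil$$
*inner iterations.*

**Proof:** At the start $v=e$, so $\delta=0$. By Lemma 4.2 and induction, every feasibility step ends with $x,s\in\mathcal K_+$ and $\delta<\tau$. So the centering loop is never entered. After $k\ge1$ steps, (8) and the bound $x^Ts\le2N\mu$ give
$$\max\{x^Ts,\|r_b\|,\|r_c\|\}\le(1-\theta)^kM<M\exp\left(-\frac k{9N}\right).$$
The right-hand side is at most $\varepsilon$ once $k\ge9N\log(M/\varepsilon)$. $\square$

Theorem 4.3 contains [15, Theorem 4.11]. Indeed, $\lceil t\rceil\le4t$ for $t\ge\frac14$, so our bound is at most $36N\log(M/\varepsilon)$ whenever that number is at least 1. A smaller positive value has to be rounded up to one iteration in either statement. If $\varepsilon\ge M$, the starting point is already an $\varepsilon$-solution.

The iteration count used (9) only to guarantee that $x,s\in\mathcal K_+$ and $\delta<1/16$ after each step. So if (9) is not known to hold, there are two possibilities. Either these conditions hold after every step, and an $\varepsilon$-solution is found within the same bound. Or one of them fails, which proves that no optimal pair satisfies (9).

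## 5 Concluding remarks

Under the hypothesis of [15], and with the parameters chosen there, the feasibility step by itself keeps the iterates within the threshold $\tau$. The order $O(N\log(M/\varepsilon))$ of the bound is unchanged. The gain is a shorter proof and a factor 4 in the constant.

The explicit form of the second-order cone was used only to obtain the facts in Section 2.1. These facts, and those in Section 2.2, hold in every Euclidean Jordan algebra with the trace inner product [1]. The estimates for $\|h\|_F$, $\|g\|_F$ and $\delta$ therefore carry over to any symmetric cone of rank $r\ge2$, with $r$ in place of $2N$ and $\theta=2/(9r)$.
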